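# Error estimates at possibly singular solutions of a distributed control problem for the steady-state Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable conforming approximations of a tracking problem for the stationary Navier–Stokes equations with box constraints on a distributed control. Casas, Mateos, and Raymond proved $L^2$ error estimates of order $h^2$ for undiscretized controls and of order $h$ for piecewise constant controls, at solutions where the linearized state equation is invertible and a second order sufficient condition holds. We obtain the same orders without invertibility, under two conditions: the critical directions of the control compensate the cokernel of the linearized equation, and the second order condition holds for every adjoint state. These two conditions are also necessary for the control and the state to converge with order $h^2$, uniformly with respect to data errors of size $O(h^2)$. If an adjoint state exists and the control acts on all velocity components, the first condition holds as soon as there is one point where no bound is active. The order $h$ is proved under Robinson's constraint qualification and a weaker second order condition, and, for a penalized scheme, under this second order condition alone. Examples in a disc show that singular global solutions exist and that the order $h^2$ can fail at them.

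**Key words.** optimal control, stationary Navier–Stokes equations, singular solutions, nonunique multipliers, error estimates

**AMS subject classifications.** 65N30, 65N15, 49M25, 49K40

## 1. Introduction

This paper is concerned with the numerical approximation of the problem

$$\text{(P)}\qquad \inf\{F(u,y)\mid u\in U_{ad}\text{ and }(u,y)\text{ satisfies (1.2)}\},$$

where

$$F(u,y)=\frac12\int_\Omega|y-y_d|^2dx+\frac N2\int_\omega|u|^2dx,\tag{1.1}$$

$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f+\mathcal Cu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\tag{1.2}$$

$$U_{ad}=\{u\in L^2(\omega;\mathbb R^m)\mid \alpha_j\le u_j\le\beta_j\text{ a.e.},\ 1\le j\le m\}.$$

Here $\Omega\subset\mathbb R^d$ with $d=2$ or $3$, $\omega\subset\Omega$, $N,\nu>0$, and $\mathcal Cu=\chi_\omega Mu$ for a Lipschitz matrix function $M$. No smallness is required of the data. The standing assumptions are (A1) on the domain and (A2)–(A3) on the mixed finite element spaces. They are weaker than those of [6].

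Casas, Mateos, and Raymond [6, Theorem 4.18] considered a local solution $(\bar u,\bar y)$ that satisfies a second order sufficient condition and is *nonsingular*, which means that the Navier–Stokes operator linearized at $\bar y$ is an isomorphism. They proved

$$\|\bar u_h-\bar u\|_{L^2}\le Ch^2\tag{1.3}$$

for the variational discretization of Hinze [16], and

$$\|\bar u_h-\bar u\|_{L^2}\le Ch\tag{1.4}$$

for piecewise constant controls.

Nonsingularity excludes turning points and bifurcation points of (1.2). At such points there may be no local control-to-state map, the discrete state equation with control $\bar u$ may have no solution near $\bar y$, and the adjoint state need not be unique.

Let $K$ be the kernel of the adjoint linearized operator. We replace the assumption $K=\{0\}$ by a condition (Q): every element of $K$ is the projection onto $K$ of $\mathcal Cv$, for some control direction $v$ of proportionally bounded norm that is critical for some adjoint state. We call (SO) the second order sufficient condition of [6], imposed for every adjoint state. Our results are the following.

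1. Under (Q) and (SO), the discrete problems have local solutions converging to $(\bar u,\bar y)$. For small $h$, all discrete local solutions in a fixed neighborhood of $(\bar u,\bar y)$ satisfy (1.3) or (1.4), respectively, with the same bound for the state in $L^2$ (Theorems 4.4 and 4.6).
2. Conditions (Q) and (SO) hold *if and only if* the control and the state of the variational discretization converge with order $h^2$, uniformly with respect to errors of size $O(h^2)$ in $f$ and $y_d$ (Theorem 4.8).
3. Both discretizations have local solutions converging with order $h$ if Robinson's constraint qualification holds and, for each nonzero critical direction, the second variation is positive for some adjoint state. For a penalized scheme, the existence of an adjoint state and this second order condition are enough (Theorem 4.4).

In the usual settings, (Q) follows from the existence of an adjoint state (Theorem 3.3). This is so if $M=I$ and no bound is active at some point of $\omega$. It is also so if $\omega=\Omega$, $\alpha_j<0<\beta_j$ for all $j$, and $M$ is constant of rank at least $d-1$. In these cases, (1.3) and (1.4) follow from the first and second order conditions of [6] alone.

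Some condition is nevertheless needed. In section 5 we construct a singular global solution that satisfies the first and second order conditions of [6] and Robinson's qualification, and at which the order $h^2$ fails. We do not determine the exact order when (Q) fails. The necessity in item 2 concerns the joint error of control and state, and it uses data perturbations; Remark 5.4 gives a failure with exact data.

We now compare with earlier work. Optimality conditions of Fritz John type at possibly singular flows go back to Abergel and Casas [1]. Without control constraints, Gunzburger, Hou, and Svobodny [15] obtained error estimates when the linearized optimality system is invertible. Later a priori estimates with control constraints, such as those of Fuica and Otárola [12] for pointwise tracking and of Fuica and Jork [11] for $N=0$, rely on a local control-to-state map, as [6] does. We know of no such estimate at a singular flow. For semilinear elliptic equations with possibly singular linearization, Vexler [24] compensates the kernel by finitely many control corrections placed where the bounds are inactive. That is the mechanism of Theorem 3.3. Condition (Q) does not require an inactive set or a unique adjoint state.

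Several ideas come from perturbation theory in optimization. Lipschitz stability under a second order condition for all multipliers is due to Robinson [22] in nonlinear programming. Square root estimates under weaker conditions are classical; see [3]. Kanzow and Steck [17] prove an error bound in Banach spaces under the strict Robinson condition, which forces the multiplier to be unique. In finite dimensions, Ding, Sun, and Zhang [9] characterize primal-dual stability by that condition together with second order sufficiency, and Mordukhovich and Sarabi [21] use error bounds for the multiplier set. For error estimates proved by contradiction, see Casas and Tröltzsch [7].

Section 2 collects preliminary facts, and section 3 studies (Q). The error analysis is in section 4 and the examples are in section 5.

## 2. Assumptions and preliminary results

The set $\Omega$ is a bounded connected Lipschitz domain with boundary $\Gamma$, and $\omega\subset\Omega$ is open and nonempty. The function $M:\omega\to\mathbb R^{d\times m}$, $1\le m\le d$, is Lipschitz. We assume $f,y_d\in L^2(\Omega;\mathbb R^d)$ and $-\infty\le\alpha_j<\beta_j\le\infty$.

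We use the same notation for spaces of scalar and of vector functions. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$ or $L^2(\omega)$. The norm of $H_0^1$ is $\|y\|_1=\|\nabla y\|$, and $\|\cdot\|_{-1}$ is the dual norm. Set $V=\{y\in H_0^1\mid\operatorname{div}y=0\}$ and

$$\langle Ay,z\rangle=a(y,z)=\nu(\nabla y,\nabla z),\qquad b(y,z,w)=\int_\Omega(y\cdot\nabla)z\cdot w\,dx,$$

$$B(y)=(y\cdot\nabla)y,\qquad B'(y)z=(y\cdot\nabla)z+(z\cdot\nabla)y.$$

For $g\in H^{-1}$, let $(Sg,S^pg)\in V\times L_0^2$ be the velocity and pressure of the Stokes problem with viscosity $\nu$ and force $g$. Equation (1.2) then reads $y=S(f+\mathcal Cu-B(y))$. We assume:

**(A1)** For some $q\in(3,6]$, $S$ is bounded from $W^{-1,s}$ to $W_0^{1,s}$ for $s=3$ and $s=q$.

This holds for domains of class $C^2$ [8]. For Lipschitz domains, see [5, 20].

Throughout the paper, $(\bar u,\bar y)\in U_{ad}\times V$ is a fixed solution of (1.2), with pressure $\bar p$, and $\bar F=F(\bar u,\bar y)$. Local solutions are understood in the topology of $L^2\times H_0^1$. We put

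$$\mathbb B_\rho=\{(u,y)\mid\|u-\bar u\|+\|y-\bar y\|_1\le\rho\}.$$

**Lemma 2.1.** *(i) The bilinear maps $(y,z)\mapsto B'(y)z$ and $(y,z)\mapsto B'(y)^*z$ take weakly convergent sequences in $H_0^1\times H_0^1$ to strongly convergent sequences in $H^{-1}$.*

*(ii) If $\phi\in W_0^{1,q}$ and $\eta,w\in H_0^1$, then*

$$|b(\phi,\eta,w)|\le C\|\phi\|_{W^{1,q}}\|\eta\|\,\|w\|_1,\tag{2.1}$$

*and the same bound holds for every ordering of the three arguments of $b$.*

*(iii) We have $\bar y\in W_0^{1,q}$ and $B(\bar y)\in L^2$. The operators $B'(\bar y)$ and $B'(\bar y)^*$ are bounded from $H_0^1$ to $L^2$.*

*Proof.* Both maps in (i) are sums of products of one argument with a first derivative of the other. Such products converge weakly in $L^{3/2}$, which is compactly embedded in $H^{-1}$.

For (ii), integrate by parts if the derivative falls on $\eta$. Each resulting term is bounded by a multiple of $\|\phi\|_{L^\infty}\|\eta\|\|\nabla w\|$ or of $\|\nabla\phi\|_{L^3}\|\eta\|\|w\|_{L^6}$.

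For (iii), $B(\bar y)=\operatorname{div}(\bar y\otimes\bar y)\in W^{-1,3}$, so $\bar y\in W^{1,3}$. Hence $B(\bar y)\in L^2\subset W^{-1,q}$ and $\bar y\in W^{1,q}$. The last claim follows from (ii). ∎

Let $L=A+B'(\bar y)$ and

$$K=\{\Psi\in V\mid\langle Lz,\Psi\rangle=0\ \ \forall z\in V\}=\{\Psi\in H^1_0\mid\Psi=-SB'(\bar y)^*\Psi\}.$$

By Lemma 2.1, $L:V\to V'$ is a Fredholm operator of index zero, and $K$ is a finite dimensional subspace of $W_0^{1,q}\subset C(\bar\Omega)$. The solution is called *singular* if $K\ne\{0\}$.

Define $P_K:H^{-1}\to K$ by $(P_Kg,\Psi)=\langle g,\Psi\rangle$ for all $\Psi\in K$. Then

$$Lz=g\text{ in }V'\text{ has a solution }z\in V\iff P_Kg=0.\tag{2.2}$$

The action of the control on $K$ is described by the operator

$$D=P_K\mathcal C:L^2(\omega)\to K.$$

The next lemma is a variant of a theorem of Fabre and Lebeau [10], proved by their method.

**Lemma 2.2.** *An element $\Psi\in K$ that vanishes in a nonempty open subset of $\Omega$ is zero.*

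*Proof.* Put $\ell=|\log|x||$ and $d\mu=(|x|\ell^2)^{-2\tau}|x|^{4-d}dx$. We use the Carleman estimates of [18, Lemmas 2.1 and 2.4], the second one with the vector field $|x|g$. They give $r_0,\tau_0,C>0$ such that, for $\tau\ge\tau_0$ and smooth $w,g$ with compact support in $\{0<|x|<r_0\}$,

$$\tau\int\frac{|\nabla w|^2}{\ell^2|x|^2}\,d\mu\le C\int|\Delta w|^2d\mu,\qquad
\int|\nabla w|^2d\mu\le C\tau\int\ell^4\big(|x|^2|\Delta w+\operatorname{div}g|^2+|g|^2\big)d\mu .$$

For $z\in V$ we have $\langle Lz,\Psi\rangle=a(z,\Psi)-b(\bar y,\Psi,z)-b(z,\Psi,\bar y)$. Thus $\Delta\Psi+\nabla\pi+G=0$ for some $\pi$, where $|G|\le C|\nabla\Psi|$. Moreover $(\Psi,\pi)\in H^2_{loc}\times H^1_{loc}$ and $\Delta\pi+\operatorname{div}G=0$.

Suppose that $\Psi=0$ near a point of $\Omega$, taken as the origin, and normalize $\pi$ to vanish there. Let $\chi$ be a cutoff function equal to one for $|x|\le r$ and supported in $\{|x|\le2r\}\subset\Omega$, with $r$ small. By mollification, the first estimate applies to the components of $\chi\Psi$, and the second to $w=\chi\pi$, $g=\chi G$. Together they give

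$$\int_{|x|<r}\frac{|\nabla\Psi|^2}{\ell^2|x|^2}\,d\mu\le C\int_{|x|<r}\ell^4|\nabla\Psi|^2d\mu+C_r(r\log^2r)^{-2\tau}.$$

For $r$ below a threshold independent of the chosen point, the integral on the right is absorbed by the left side. Letting $\tau\to\infty$ gives $\Psi=0$ for $|x|<r$. The interior of the zero set of $\Psi$ is therefore closed in $\Omega$, which is connected. ∎

## 3. Analysis of the control problem

### 3.1. First order optimality conditions

Let $\mathcal A$ be the set of solutions $\Phi\in V$ of the adjoint equation

$$\langle Lz,\Phi\rangle=(\bar y-y_d,z)\quad\forall z\in V,\qquad\text{that is,}\qquad\Phi=S(\bar y-y_d-B'(\bar y)^*\Phi).\tag{3.1}$$

It is either empty or an affine subspace of $W_0^{1,q}$ parallel to $K$. Put $d_\Phi=\mathcal C^*\Phi+N\bar u$. The set of *adjoint states* is

$$\Lambda=\{\Phi\in\mathcal A\mid(d_\Phi,u-\bar u)\ge0\ \ \forall u\in U_{ad}\}.$$

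If $\Phi\in\Lambda$, then

$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-N^{-1}\mathcal C^*\Phi)\in H^1(\omega)\cap C(\bar\omega).\tag{3.2}$$

For $\Phi,\Phi'\in\mathcal A$ and $v\in L^2(\omega)$ we have

$$(d_\Phi,v)-(d_{\Phi'},v)=(Dv,\Phi-\Phi').\tag{3.3}$$

Let $T^0=\{t(u-\bar u)\mid t\ge0,\ u\in U_{ad}\}$. Its closure $T$ consists of the $v$ with $v_j\ge0$ where $\bar u_j=\alpha_j$ and $v_j\le0$ where $\bar u_j=\beta_j$. For $\Phi\in\Lambda$ and $v\in T$ we have $d_{\Phi,j}v_j\ge0$ a.e. We set

$$C_\Phi=\{v\in T\mid(d_\Phi,v)=0\}=\{v\in T\mid v_j=0\text{ where }d_{\Phi,j}\ne0\}.$$

The set $C_\Phi\cap T^0$ is dense in $C_\Phi$. Indeed, for $v\in C_\Phi$ it contains the functions $k(\operatorname{Proj}_{[\alpha,\beta]}(\bar u+v/k)-\bar u)$, which converge to $v$ by dominated convergence.

**Definition 3.1.** The pair $(\bar u,\bar y)$ is *normal* if $D(T)=K$. It satisfies condition (Q) if the following holds.

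**(Q)** There is $\kappa>0$ such that, for every $g\in K$, there exist $\Phi\in\Lambda$ and $v\in C_\Phi$ with $Dv=-g$ and $\|v\|\le\kappa\|g\|$.

A proper convex subcone of $K$ lies in a half-space. Hence normality is equivalent to $D(T^0)=K$, and also to the implication

$$\Psi\in K,\quad(\mathcal C^*\Psi,u-\bar u)\ge0\ \ \forall u\in U_{ad}\quad\Longrightarrow\quad\Psi=0.\tag{3.4}$$

This is Robinson's constraint qualification. By (3.4), it leaves the closed convex set $\Lambda$ without recession directions. Thus (Q) implies that the pair is normal and that $\Lambda$ is nonempty and compact.

For $\Phi\in\Lambda$, we write $\mathcal N(\Phi)=\{g\in K\mid(g,\Phi'-\Phi)\le0\ \ \forall\Phi'\in\Lambda\}$.

**Lemma 3.2.** *Assume (Q).*

*(i) For every $\Phi\in\Lambda$ we have $\mathcal N(\Phi)=-D(C_\Phi)$. Each $g\in\mathcal N(\Phi)$ equals $-Dv$ for some $v\in C_\Phi$ with $\|v\|\le\kappa\|g\|$.*

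*(ii) For every $\Phi'\in\mathcal A$,*

$$\min_{\Phi\in\Lambda}\|\Phi'-\Phi\|\le\kappa\sup\{-(d_{\Phi'},w)\mid w\in T,\ \|w\|\le1\}.$$

*(iii) The set $\Lambda$ is a polytope.*

*Proof.* (i) If $v\in C_\Phi$ and $\Phi'\in\Lambda$, then (3.3) gives $(-Dv,\Phi'-\Phi)=-(d_{\Phi'},v)\le0$. Conversely, let $g\in\mathcal N(\Phi)$, and take $\Phi'\in\Lambda$ and $v\in C_{\Phi'}$ from (Q). Then $0\le(d_\Phi,v)=(g,\Phi'-\Phi)\le0$, so $v\in C_\Phi$.

(ii) Let $\Phi$ attain the minimum. Then $g=\Phi'-\Phi\in\mathcal N(\Phi)$. With $v$ as in (i), (3.3) gives $\|g\|^2=-(d_{\Phi'},v)$, and the claim follows.

(iii) By Straszewicz's theorem [23, Theorem 18.6], $\Lambda$ is the closed convex hull of its exposed points. Suppose that there are infinitely many. Then there are exposed points $\Phi_k\to\Phi$ with $\Phi_k\ne\Phi$. Since $\Phi_k$ is exposed,

$$m_k=\max\{(g,\Phi_k-\Phi)\mid g\in\mathcal N(\Phi_k),\ \|g\|\le1\}>0.$$

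Write a maximizer as $-Dv$, with $v\in C_{\Phi_k}$ and $\|v\|\le\kappa$. Since $d_{\Phi_k}\to d_\Phi$ uniformly, the measure of

$$Z_{k,j}=\{x\in\omega\mid d_{\Phi_k,j}(x)=0\ne d_{\Phi,j}(x)\}$$

tends to zero. Split $v=v'+v''$ with $v_j''=\chi_{Z_{k,j}}v_j$.

We have $v'\in C_{\Phi_k}\cap C_\Phi$, so $(Dv',\Phi_k-\Phi)=0$ by (3.3). We also have $v''\in C_{\Phi_k}$, so $-Dv''\in\mathcal N(\Phi_k)$. As $K\subset L^\infty$,

$$m_k=(-Dv'',\Phi_k-\Phi)\le m_k\|Dv''\|\le Cm_k\|v''\|_{L^1}\le C\kappa\,m_k\sum_j|Z_{k,j}|^{1/2}.$$

This is impossible for large $k$. ∎

**Theorem 3.3.** *Suppose that $\Lambda\ne\emptyset$. Then (Q) holds, and $\Lambda$ has exactly one element, in each of the following cases.*

*(a) The solution is nonsingular.*

*(b) $m=d$, and there is $x_0\in\omega$ such that $M(x_0)$ is invertible and $\alpha_j<\bar u_j(x_0)<\beta_j$ for all $j$.*

*(c) $M$ is constant of rank $d$, $\alpha_j<0<\beta_j$ for all $j$, and $\bar\omega\cap\Gamma\ne\emptyset$.*

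*(d) $M$ is constant of rank $d-1$, $\alpha_j<0<\beta_j$ for all $j$, and $\omega=\Omega$.*

*Proof.* Let $I\subset\omega$ be the open set where no bound is active, and let $Y$ be the space of controls vanishing outside $I$. Then $Y\subset C_\Phi$ for all $\Phi\in\Lambda$. If $D(Y)=K$, then (Q) holds and (3.3) gives uniqueness. So it suffices to show that $\Psi\in K$ and $M^T\Psi=0$ in $I$ imply $\Psi=0$.

This is trivial in case (a), and it follows from Lemma 2.2 in case (b).

Adjoint states are continuous and vanish on $\Gamma$. Hence, in cases (c) and (d), (3.2) gives $I\supset\omega\setminus\Omega'$ for a nonempty compact set $\Omega'\subset\Omega$. This reduces (c) to (b).

In case (d), let $e$ span $\ker M^T$, and extend $\Psi$ by zero. In the half-space $\{x\cdot e>\max_{x'\in\Omega'}x'\cdot e\}$ we have $\Psi=\psi e$ and $\partial_e\psi=\operatorname{div}\Psi=0$. Since $\Psi$ has bounded support, it vanishes in this half-space. The half-space meets $\Omega$, so Lemma 2.2 applies. ∎

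### 3.2. Second order optimality conditions

Suppose that $\Lambda\ne\emptyset$. For $\Phi\in\Lambda$ define

$$\mathcal H_\Phi(v,z)=\|z\|^2-2b(z,z,\Phi)+N\|v\|^2.$$

If $(\bar u+v,\bar y+z)$ solves (1.2), then $Lz+B(z)=\mathcal Cv$ in $V'$. Testing with $\Phi$ gives

$$F(\bar u+v,\bar y+z)=\bar F+(d_\Phi,v)+\tfrac12\mathcal H_\Phi(v,z).\tag{3.5}$$

A pair $(v,z)\in C_\Phi\times V$ with $Lz=\mathcal Cv$ in $V'$ is called *critical*. For such a pair $Dv=0$, so by (3.3) the notion does not depend on $\Phi\in\Lambda$. We use two conditions, each of which includes the requirement $\Lambda\ne\emptyset$.

**(SO)** $\mathcal H_\Phi(v,z)>0$ for every critical pair $(v,z)\ne0$ and every $\Phi\in\Lambda$.

**(SO′)** For every critical pair $(v,z)\ne0$ there is $\Phi\in\Lambda$ with $\mathcal H_\Phi(v,z)>0$.

Condition (3.15) of [6] asks for positivity with one fixed $\Phi\in\Lambda$. It lies between (SO) and (SO′), and the three coincide when the adjoint state is unique.

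## 4. Numerical approximation of the control problem

### 4.1. Numerical analysis of the state equation

The parameter $h$ ranges over a subset of $(0,1]$ that accumulates at zero. Let $X_h\subset H_0^1$ and $M_h\subset L_0^2$ be finite dimensional, and set

$$V_h=\{w\in X_h\mid(\lambda,\operatorname{div}w)=0\ \ \forall\lambda\in M_h\}.$$

Define $(S_hg,S_h^pg)\in V_h\times M_h$ by $a(S_hg,w)-(S^p_hg,\operatorname{div}w)=\langle g,w\rangle$ for all $w\in X_h$. We assume:

**(A2)** The pair $(X_h,M_h)$ satisfies the inf-sup condition uniformly in $h$.

**(A3)** $\|(S-S_h)g\|_1+\|(S^p-S_h^p)g\|\le Ch\|g\|$ for all $g\in L^2$.

These are (H3) and (S2) of [6]. We need no inverse inequality and no quasi-uniformity.

By (A2), $(S_h,S_h^p)$ is bounded from $H^{-1}$ to $H_0^1\times L^2$ uniformly in $h$. The Aubin–Nitsche argument [13] and the density of $L^2$ in $H^{-1}$ give

$$\|(S-S_h)g\|\le Ch^2\|g\|,\qquad S_hg_h\to Sg\text{ in }H_0^1\ \text{ whenever }g_h\to g\text{ in }H^{-1}.\tag{4.1}$$

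We allow approximate data $f_h,y_{d,h}\in L^2$ and put

$$\delta_h=\|f_h-f\|+\|y_{d,h}-y_d\|.$$

The case treated in [6] is $\delta_h=0$. The discrete state equation is the usual mixed Galerkin scheme,

$$y_h=S_h(f_h+\mathcal Cu-B(y_h)),\qquad p_h=S_h^p(f_h+\mathcal Cu-B(y_h)).\tag{4.2}$$

For the controls, $\Pi_h$ denotes one of two operators:

- the identity, in the *variational case*;
- the $L^2$ projection onto the functions that are constant on each cell of a finite partition of $\omega$ into convex cells of diameter at most $h$, in the *piecewise constant case*.

In both cases $U_{ad,h}=\Pi_hU_{ad}\subset U_{ad}$, $\Pi_hv\to v$ in $L^2$, and $\|v-\Pi_hv\|\le Ch\|v\|_{H^1(\omega)}$. If $\Lambda\ne\emptyset$, then (3.2) and the orthogonality of $\Pi_h$ give

$$\|\mathcal C(\Pi_h\bar u-\bar u)\|_{-1}\le Ch^2.\tag{4.3}$$

Since (4.2) with $u=\bar u$ may have no solution near $\bar y$, we work around the Stokes projections

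$$\tilde y_h=S_h(f+\mathcal C\bar u-B(\bar y)),\qquad\Theta_h\Phi=S_h(\bar y-y_d-B'(\bar y)^*\Phi)\quad(\Phi\in\mathcal A).$$

Their consistency errors are

$$r_h=B(\bar y)-B(\tilde y_h),\qquad s_h(\Phi)=\tilde y_h-\bar y+B'(\bar y)^*\Phi-B'(\tilde y_h)^*\Theta_h\Phi.$$

Set $E_h(u,y)=y+S_h(B(y)-f-\mathcal Cu)$, so that (4.2) reads $E_h(u,y_h)=S_h(f_h-f)$. Directly from the definitions,

$$E_h(\bar u+v,\tilde y_h+z)=z+S_h\big(B'(\tilde y_h)z+B(z)-\mathcal Cv-r_h\big),\tag{4.4}$$

$$\Theta_h\Phi=S_h\big(\tilde y_h-y_d-B'(\tilde y_h)^*\Theta_h\Phi-s_h(\Phi)\big).\tag{4.5}$$

The following lemma contains the discrete counterpart of (3.5).

**Lemma 4.1.** *We have $\|\tilde y_h-\bar y\|+h\|\tilde y_h-\bar y\|_1+\|r_h\|_{-1}\le Ch^2$. Uniformly for $\Phi$ in bounded subsets of $\Lambda$, we have*

$$\|\Theta_h\Phi-\Phi\|+h\|\Theta_h\Phi-\Phi\|_1+\|s_h(\Phi)\|_{-1}\le Ch^2$$

*and, for $v\in L^2(\omega)$ and $z\in V_h$,*

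$$F(\bar u+v,\tilde y_h+z)=c_h+a\big(E_h(\bar u+v,\tilde y_h+z),\Theta_h\Phi\big)+(d_\Phi,v)+\tfrac12\mathcal H_\Phi(v,z)+\mathcal E_h.\tag{4.6}$$

*Here $c_h$ does not depend on $(v,z)$, $|c_h-\bar F|\le Ch^2$, and*

$$|\mathcal E_h|\le Ch^2(\|v\|+\|z\|_1)+Ch\|z\|_1^2.$$

*Proof.* Put $\eta=\tilde y_h-\bar y$ and $\theta=\Theta_h\Phi-\Phi$. The bounds for $\eta$ and $\theta$ follow from Lemma 2.1(iii), (A3), and (4.1). Next,

$$r_h=-B'(\bar y)\eta-B(\eta),\qquad s_h(\Phi)=\eta-B'(\eta)^*\Phi-B'(\bar y)^*\theta-B'(\eta)^*\theta.$$

The terms containing $\bar y$ or $\Phi$ are $O(h^2)$ in $H^{-1}$ by (2.1). The quadratic terms are $O(h^2)$ by the $H^1$ bounds.

Take the $a$-product of (4.5) with $z$ and that of (4.4) with $\Theta_h\Phi$. This gives

$$(\tilde y_h-y_d,z)=a\big(E_h(\bar u+v,\tilde y_h+z),\Theta_h\Phi\big)+\langle\mathcal Cv+r_h-B(z),\Theta_h\Phi\rangle+\langle s_h(\Phi),z\rangle.$$

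Inserting this in the expansion of the quadratic functional $F$ yields (4.6), with

$$c_h=F(\bar u,\tilde y_h)+\langle r_h,\Theta_h\Phi\rangle,\qquad\mathcal E_h=(\mathcal Cv,\theta)+\langle s_h(\Phi),z\rangle-b(z,z,\theta).\qquad∎$$

We now solve the discrete state equation with finitely many control parameters as additional unknowns, in the spirit of the approximation of limit points in [4]. It will be important that the constant $C_1$ below does not depend on $(v,z,g)$.

**Lemma 4.2.** *Suppose that $\Lambda\ne\emptyset$ and that $Dw_1,\dots,Dw_n$ span $K$. For each $R>0$ there is $C_1>0$ with the following property.*

*Let $(v,z,g)\in L^2(\omega)\times V\times L^2(\Omega)$ satisfy $Lz=\mathcal Cv+g$ in $V'$. Then, for all small $h$ and all $f_h$ with $\|f_h-f-h^2g\|\le Rh^2$, there are $t\in\mathbb R^n$ and $z_h\in V_h$ such that $|t|+\|z_h-z\|_1\le C_1$ and*

$$u=\Pi_h\Big(\bar u+h^2\Big(v+\sum_it_iw_i\Big)\Big),\qquad y_h=\tilde y_h+h^2z_h$$

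*satisfy (4.2).*

*Proof.* Define $\mathcal G:H_0^1\times\mathbb R^n\to H_0^1$ by

$$\mathcal G(\zeta,t)=\zeta+S\Big(B'(\bar y)\zeta-\sum_it_i\mathcal Cw_i\Big).$$

With $\zeta=\xi+\zeta'$ and $\zeta'\in V$, the equation $\mathcal G(\zeta,t)=\xi$ becomes $L\zeta'=\sum t_i\mathcal Cw_i-B'(\bar y)\xi$ in $V'$. By (2.2), this is solvable for a suitable $t$. So $\mathcal G$ is onto and has a bounded right inverse $\mathcal G^+$.

Write $z_h=z+\zeta$ and $v_t=v+\sum t_iw_i$. By (4.4), the equation to be solved is

$$z_h+S_h\big(B'(\tilde y_h)z_h+h^2B(z_h)-\mathcal C\Pi_hv_t-g\big)=k_h,\tag{4.7}$$

where

$$k_h=h^{-2}S_h\big(r_h+\mathcal C(\Pi_h\bar u-\bar u)+f_h-f-h^2g\big).$$

By Lemma 4.1 and (4.3), $\|k_h\|_1\le C_0$, with $C_0$ independent of $h$ and $(v,z,g)$. Since $z+S(B'(\bar y)z-\mathcal Cv-g)=0$, equation (4.7) is equivalent to $\mathcal G(\zeta,t)=k_h+\mathcal R_h(\zeta,t)$, where

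$$\mathcal R_h(\zeta,t)=S\big(B'(\bar y)z_h-\mathcal Cv_t-g\big)-S_h\big(B'(\tilde y_h)z_h+h^2B(z_h)-\mathcal C\Pi_hv_t-g\big).$$

By (A3), Lemma 2.1(iii), and Lemma 4.1, both $\mathcal R_h$ and its Lipschitz constant tend to zero uniformly on bounded sets. For small $h$, the map $\xi\mapsto k_h+\mathcal R_h(\mathcal G^+\xi)$ is therefore a contraction of the ball of radius $C_0+1$ in $H_0^1$.

Its fixed point $\xi$ gives a solution $(\zeta,t)=\mathcal G^+\xi$, with $C_1=\|\mathcal G^+\|(C_0+1)$. Finally, (4.7) shows that $z_h\in V_h$. ∎

### 4.2. Discretization of the control problem

Let $F_h$ be the functional $F$ with $y_d$ replaced by $y_{d,h}$. The discrete problem is

$$(\mathrm P_h)\qquad\inf\{F_h(u,y)\mid(u,y)\in U_{ad,h}\times V_h\text{ satisfies (4.2)}\}.$$

We denote by $(\mathrm P_h^\rho)$ this problem with the additional constraint $(u,y)\in\mathbb B_\rho$. Following the penalization idea of Lions [19], we also consider

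$$(\tilde{\mathrm P}{}_h^\rho)\qquad\inf\big\{F_h(u,y)+h^{-2}\|y-S_h(f_h+\mathcal Cu-B(y))\|_1^2\ \big|\ (u,y)\in(U_{ad,h}\times V_h)\cap\mathbb B_\rho\big\}.$$

Since $V_h$ is finite dimensional, each of the last two problems has a solution, by weak compactness, whenever it has a feasible point.

The proof of the next lemma adapts that of [6, Theorem 3.8].

**Lemma 4.3.** *Assume (SO′). There are $\rho_0,\mu,C_2>0$ such that, for $h\le\rho_0$ and $(u,y)\in(U_{ad}\times V_h)\cap\mathbb B_{\rho_0}$,*

$$\mu\big(\|u-\bar u\|+\|y-\tilde y_h\|_1\big)^2\le F(u,y)-\bar F+C_2\big(\|E_h(u,y)\|_1+h^2\big).\tag{4.8}$$

*Proof.* Otherwise there are $h=h_k\to0$ and $(u_k,y_k)\to(\bar u,\bar y)$ such that

$$F(u_k,y_k)-\bar F+ke_k<\rho_k^2/k,$$

where $e_k=\|E_h(u_k,y_k)\|_1+h^2$ and $\rho_k=\|u_k-\bar u\|+\|y_k-\tilde y_h\|_1\to0$. By (4.6), for each $\Phi\in\Lambda$ there is a constant $c$ with

$$(d_\Phi,u_k-\bar u)+\tfrac12\mathcal H_\Phi(u_k-\bar u,y_k-\tilde y_h)+(k-c)e_k\le(k^{-1}+ch)\rho_k^2.$$

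The first term is nonnegative and the second is $O(\rho_k^2)$. Hence $\rho_k>0$ for large $k$. With $v_k=(u_k-\bar u)/\rho_k$ and $z_k=(y_k-\tilde y_h)/\rho_k$, we obtain

$$e_k=o(\rho_k^2),\qquad(d_\Phi,v_k)\to0,\qquad\limsup_k\mathcal H_\Phi(v_k,z_k)\le0\qquad\forall\Phi\in\Lambda.\tag{4.9}$$

Pass to a subsequence with $(v_k,z_k)\rightharpoonup(v,z)$. By (4.4), $z_k=S_h(\mathcal Cv_k-B'(\tilde y_h)z_k)+o(1)$ in $H_0^1$. Lemma 2.1(i) and (4.1) show that $z_k\to z$ strongly, that $z\in V$, and that $Lz=\mathcal Cv$.

By (4.9), the pair $(v,z)$ is critical and $\mathcal H_\Phi(v,z)\le0$ for all $\Phi\in\Lambda$. Thus $(v,z)=0$. The last part of (4.9) now gives $\|v_k\|\to0$, which contradicts $\|v_k\|+\|z_k\|_1=1$. ∎

Let $(u,y)$ be feasible for (P) and interior to $\mathbb B_{\rho_0}$. Applying (4.8) to $u$ and $S_h(f+\mathcal Cu-B(y))$, and letting $h\to0$, we see that (SO′) makes $(\bar u,\bar y)$ a strict local solution of (P).

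**Theorem 4.4.** *Assume (SO′), and consider either discretization of the controls. For every $R>0$ there are $C_R,h_R>0$ such that the following holds for $h<h_R$ and $\delta_h\le Rh^2$.*

*(i) If $(\bar u,\bar y)$ is normal, then $(\mathrm P_h^{\rho_0})$ has a solution. Every solution is a local solution of $(\mathrm P_h)$ and satisfies*

$$\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|_1\le C_Rh.\tag{4.10}$$

*(ii) Whether or not $(\bar u,\bar y)$ is normal, $(\tilde{\mathrm P}{}_h^{\rho_0})$ has a solution, and every solution satisfies (4.10).*

*Proof.* Note first that $|F_h-F|\le Ch^2$ on $\mathbb B_{\rho_0}$.

(i) Choose $w_i\in T^0$ such that the $Dw_i$ are the elements of a basis of $K$ and their opposites. Let $C_1$ be the constant of Lemma 4.2, and put $v=C_1\sum w_i$. Then $Dv=0$, so $Lz=\mathcal Cv$ for some $z\in V$. Apply Lemma 4.2 with $g=0$.

Since $0\le C_1+t_i\le2C_1$, the control $\bar u+h^2\sum(C_1+t_i)w_i$ belongs to $U_{ad}$ for small $h$. We thus obtain a feasible pair for $(\mathrm P_h^{\rho_0})$. Its cost is at most $\bar F+Ch^2$, because $\Pi_h$ does not increase the $L^2$ norm and $\|\tilde y_h-\bar y\|\le Ch^2$.

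Every solution therefore satisfies $F(\bar u_h,\bar y_h)\le\bar F+Ch^2$ and $\|E_h(\bar u_h,\bar y_h)\|_1\le Ch^2$. Now (4.8) gives (4.10). In particular, the solution is interior to $\mathbb B_{\rho_0}$ for small $h$.

(ii) By (4.3) and (4.4), the residual of $(\Pi_h\bar u,\tilde y_h)$ is $O(h^2)$. The penalized cost of this pair is thus at most $\bar F+Ch^2$. For a minimizer, put $e=\|E_h(\bar u_h,\bar y_h)-S_h(f_h-f)\|_1$. The right side of (4.8) is then at most $Ch^2-h^{-2}e^2+C_2e\le C'h^2$. ∎

### 4.3. Discrete adjoint equation

Let $(\bar u_h,\bar y_h)$ be a local solution of $(\mathrm P_h)$. This problem has finitely many smooth equality constraints and a convex control set, so the Fritz John rule applies. It gives $(\lambda_h,\Phi_h)\in[0,\infty)\times V_h$, not both zero, such that

$$\Phi_h=S_h\big(\lambda_h(\bar y_h-y_{d,h})-B'(\bar y_h)^*\Phi_h\big),\tag{4.11}$$

$$(\Pi_h\mathcal C^*\Phi_h+\lambda_hN\bar u_h,u-\bar u_h)\ge0\qquad\forall u\in U_{ad}.\tag{4.12}$$

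To obtain (4.12), we have tested the discrete variational inequality with $\Pi_hu$. If $\lambda_h=1$, we call $\Phi_h$ a *discrete adjoint state*.

**Lemma 4.5.** *Suppose that $(\bar u,\bar y)$ is normal. Consider a sequence of problems with $h+\delta_h\to0$, and local solutions $(\bar u_h,\bar y_h)\to(\bar u,\bar y)$ in $L^2\times H_0^1$. Then discrete adjoint states exist from some index on. Every sequence of them has a subsequence converging in $H_0^1$ to an element of $\Lambda$.*

*Proof.* Take any nonzero multipliers and scale them so that $\lambda_h+\|\Phi_h\|_1=1$. Along a subsequence, $\lambda_h\to\lambda$ and $\Phi_h\rightharpoonup\Phi$. By (4.11), Lemma 2.1(i), and (4.1), the convergence is strong. Hence $\lambda+\|\Phi\|_1=1$, and

$$\Phi=S\big(\lambda(\bar y-y_d)-B'(\bar y)^*\Phi\big),\qquad(\mathcal C^*\Phi+\lambda N\bar u,u-\bar u)\ge0\quad\forall u\in U_{ad}.$$

By (3.4), $\lambda>0$, and so $\Phi_h/\lambda_h\to\Phi/\lambda\in\Lambda$. Since this applies to every subsequence and every choice of multipliers, both claims follow. ∎

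### 4.4. Error estimates

Set $\varepsilon_h=h^2+\delta_h$ in the variational case and $\varepsilon_h=h+\delta_h$ in the piecewise constant case.

**Theorem 4.6.** *Assume (Q) and (SO). There are $\rho_1,C>0$ such that, if $h+\delta_h\le\rho_1$, every local solution $(\bar u_h,\bar y_h)\in\mathbb B_{\rho_1}$ of $(\mathrm P_h)$ has a discrete adjoint state. For each such state $\Phi_h$,*

$$\|\bar u_h-\bar u\|+\|\bar y_h-\tilde y_h\|_1+\min_{\Phi\in\Lambda}\|\Phi_h-\Theta_h\Phi\|_1\le C\varepsilon_h.\tag{4.13}$$

*Consequently,*

$$\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|+\min_{\Phi\in\Lambda}\|\Phi_h-\Phi\|\le C\varepsilon_h,$$

$$\|\bar y_h-\bar y\|_1+\|\bar p_h-\bar p\|+\min_{\Phi\in\Lambda}\|\Phi_h-\Phi\|_1\le C(h+\delta_h).$$

*Proof.* Discrete adjoint states exist by Lemma 4.5. The last two estimates follow from (4.13), Lemma 4.1, (4.2), and (A2)–(A3).

Suppose that (4.13) fails for every choice of $\rho_1$ and $C$. Then there are problems with $h=h_k$ and $h+\delta_h\to0$, local solutions $(u_k,y_k)\to(\bar u,\bar y)$, and discrete adjoint states $\Phi_k$, for which the left side $\rho_k$ of (4.13) satisfies $\varepsilon_h=o(\rho_k)$.

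Let $\hat\Phi_k\in\Lambda$ attain the minimum in (4.13). By Lemma 4.5, we may assume that $\Phi_k\to\Phi\in\Lambda$. Then $\rho_k\to0$ and $\hat\Phi_k\to\Phi$. Put

$$v_k=\frac{u_k-\bar u}{\rho_k},\qquad z_k=\frac{y_k-\tilde y_h}{\rho_k},\qquad\varphi_k=\frac{\Phi_k-\Theta_h\hat\Phi_k}{\rho_k},$$

so that $\|v_k\|+\|z_k\|_1+\|\varphi_k\|_1=1$. We may assume that $(v_k,z_k,\varphi_k)\rightharpoonup(v,z,\varphi)$ and that $u_k\to\bar u$ a.e.

*(i) The limit equations.* By (4.4), (4.5), (4.11), and Lemma 4.1, we have in $H_0^1$

$$z_k=S_h\big(\mathcal Cv_k-B'(\tilde y_h)z_k\big)+o(1),$$

$$\varphi_k=S_h\big(z_k-B'(z_k)^*\Phi_k-B'(\tilde y_h)^*\varphi_k\big)+o(1).$$

By Lemma 2.1(i) and (4.1), both sequences converge strongly, $z,\varphi\in V$, and

$$Lz=\mathcal Cv\text{ in }V',\qquad\langle Lw,\varphi\rangle=(z,w)-\langle B'(z)w,\Phi\rangle\quad\forall w\in V.\tag{4.14}$$

Taking $w=z$ gives $(\mathcal C^*\varphi,v)=\|z\|^2-2b(z,z,\Phi)$.

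*(ii) The control and the state.* Put $d_k=\Pi_h\mathcal C^*\Phi_k+Nu_k$ and $\hat d_k=d_{\hat\Phi_k}$. The terms $(\Pi_h-I)\mathcal C^*\Phi_k$ and $\mathcal C^*(\Theta_h\hat\Phi_k-\hat\Phi_k)$ are $O(\varepsilon_h)$ in $L^2$. Therefore

$$d_k-\hat d_k=\rho_k\big(\mathcal C^*\varphi+Nv_k+o(1)\big)\quad\text{in }L^2(\omega).\tag{4.15}$$

By (4.12), $(d_k,v_k)\le0$. Hence

$$0\le(\hat d_k,v_k)\le-\rho_k\big[(\mathcal C^*\varphi,v)+N\|v_k\|^2+o(1)\big].$$

It follows that $(d_\Phi,v)=0$, so $(v,z)$ is critical. It also follows that

$$\|z\|^2-2b(z,z,\Phi)+N\limsup_k\|v_k\|^2\le0.$$

By (SO), $(v,z)=0$, and then $\|v_k\|\to0$. Thus $\|\varphi\|_1=1$, and $\varphi\in K$ by (4.14).

*(iii) The adjoint state.* We show that $\Phi_k'=\hat\Phi_k+\rho_k\varphi\in\mathcal A$ lies within $o(\rho_k)$ of $\Lambda$. By (4.15), $\|d_{\Phi_k'}-d_k\|=o(\rho_k)$. Let

$$Y_{k,j}=\{x\in\omega\mid u_{k,j}(x)\in\{\alpha_j,\beta_j\},\ u_{k,j}(x)\ne\bar u_j(x)\}.$$

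Since $u_k\to\bar u$ a.e., almost every point belongs to only finitely many of these sets. Hence $|Y_{k,j}|\to0$.

Let $w\in T$ with $\|w\|\le1$. Outside $Y_{k,j}$ we have $d_{k,j}w_j\ge0$. Indeed, if $d_{k,j}>0$ there, then (4.12) gives $u_{k,j}=\alpha_j$, so $\bar u_j=\alpha_j$ and $w_j\ge0$. The other sign is treated in the same way. On $Y_{k,j}$ we use instead $\hat d_{k,j}w_j\ge0$ and $d_{\Phi_k'}=\hat d_k+\rho_k\mathcal C^*\varphi$. Altogether,

$$-(d_{\Phi_k'},w)\le\|d_{\Phi_k'}-d_k\|+\rho_k\sum_j\|\mathcal C^*\varphi\|_{L^2(Y_{k,j})}=o(\rho_k),$$

uniformly in $w$. By Lemma 3.2(ii) and the equivalence of norms on $K$, there are $\Phi_k''\in\Lambda$ with $\|\Phi_k''-\Phi_k'\|_1=o(\rho_k)$.

Since $-S_hB'(\bar y)^*\varphi\to\varphi$, we obtain in $H_0^1$

$$\Phi_k-\Theta_h\Phi_k''=\rho_k\big(\varphi_k+S_hB'(\bar y)^*\varphi\big)+o(\rho_k)=o(\rho_k).$$

By the choice of $\hat\Phi_k$, the norm of the left side is at least $\rho_k\|\varphi_k\|_1$. As $\|\varphi_k\|_1\to1$, this is a contradiction. ∎

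Theorems 3.3, 4.4, and 4.6 give the following result. Case (a) of Theorem 3.3 recovers [6, Theorem 4.18].

**Corollary 4.7.** *Let $\delta_h=0$. Suppose that there is $\Phi\in\Lambda$ with $\mathcal H_\Phi(v,z)>0$ for all nonzero critical pairs, and that one of the cases of Theorem 3.3 occurs. Then the problems $(\mathrm P_h)$ have local solutions converging to $(\bar u,\bar y)$. Every such family satisfies, for small $h$, (1.3) in the variational case and (1.4) in the piecewise constant case.*

We turn to the converse.

**Theorem 4.8.** *Consider the variational case, with any family of spaces satisfying (A2)–(A3). For a feasible pair $(\bar u,\bar y)$ of (P), the following statements are equivalent.*

*(a) Conditions (Q) and (SO) hold.*

*(b) There is $\rho>0$ with the following property. For every $R>0$ there are $C_R,h_R>0$ such that, for $h<h_R$ and all data with $\delta_h\le Rh^2$, problem $(\mathrm P_h^\rho)$ has a solution satisfying*

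$$\|\bar u_h-\bar u\|+\|\bar y_h-\bar y\|\le C_Rh^2.\tag{4.16}$$

*Proof.* Theorems 4.4 and 4.6 show that (a) implies (b), with $\rho=\rho_0$.

Assume (b), and write the solutions as $(\bar u+h^2v_h,\tilde y_h+h^2z_h)$. Then $\|v_h\|+\|z_h\|$ is bounded. With $m_h=(\bar y_h+\tilde y_h)/2$, identity (4.4) gives

$$a(z_h,w)+\langle B'(m_h)z_h,w\rangle=\big\langle\mathcal Cv_h+h^{-2}(r_h+f_h-f),w\big\rangle\qquad\forall w\in V_h.\tag{4.17}$$

Since $m_h$ is bounded in $H_0^1$,

$$|\langle B'(m_h)z_h,z_h\rangle|\le C\|z_h\|_1\|z_h\|_{L^3}\le C\|z_h\|_1^{3/2}\|z_h\|^{1/2}.$$

Taking $w=z_h$ in (4.17), we find that $\|z_h\|_1$ is bounded. In particular, the solutions converge to $(\bar u,\bar y)$ in $L^2\times H_0^1$, and they are local solutions of $(\mathrm P_h)$ for small $h$.

For $\Psi\in K$, take $w=\Psi_h=-S_hB'(\bar y)^*\Psi$ in (4.17). We have $\Psi_h\to\Psi$ in $H_0^1$. The left side equals $\langle B'(m_h)z_h,\Psi_h\rangle-\langle B'(\bar y)z_h,\Psi\rangle$, which tends to zero. Hence

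$$Dv_h+h^{-2}P_K(r_h+f_h-f)\to0.\tag{4.18}$$

*(i) Proof of (Q).* Given $g\in K$ with $\|g\|\le1$, take

$$f_h=f+h^2g-P_Kr_h,\qquad y_{d,h}=y_d.$$

Then $\delta_h\le R_0h^2$, with $R_0$ independent of $g$. By (4.18), a weak limit $v$ of $v_h$ satisfies $Dv=-g$. Moreover $v\in T$ and $\|v\|\le C_{R_0}$. As $g$ is arbitrary, $(\bar u,\bar y)$ is normal.

Lemma 4.5 now gives discrete adjoint states with $\Phi_h\to\Phi\in\Lambda$ along a further subsequence. Passing to the limit in $(\mathcal C^*\Phi_h+N\bar u_h,v_h)\le0$ gives $(d_\Phi,v)\le0$, so $v\in C_\Phi$. By homogeneity, (Q) holds with $\kappa=C_{R_0}$.

*(ii) Proof of (SO).* Suppose that $\mathcal H_\Phi(v_0,z_0)\le0$ for a critical pair $(v_0,z_0)\ne0$ and some $\Phi\in\Lambda$. Necessarily $z_0\ne0$.

Since $\mathcal H_\Phi$ is affine in $\Phi$ and $\Lambda$ is a polytope, we may take $\Phi$ to be a vertex. Then $\mathcal N(\Phi)$ has nonempty interior in $K$. By Lemma 3.2(i) and density, there are $w_1,\dots,w_n\in C_\Phi\cap T^0$ such that the $Dw_i$ span $K$. Let $C_1$ be the constant of Lemma 4.2 for $R=1$, and put $v_1=C_1\sum w_i$. For $\sigma>0$, choose the data

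$$f_h=f-h^2\mathcal Cv_1,\qquad y_{d,h}=y_d+\sigma h^2z_0.$$

The quantity $E_h$ has the same value at all feasible pairs $(\bar u+h^2v,\tilde y_h+h^2z)$ of $(\mathrm P_h)$. So by (4.6), up to an additive constant, $h^{-4}F_h$ equals on these pairs

$$j_h(v,z)=h^{-2}(d_\Phi,v)+\tfrac12\mathcal H_\Phi(v,z)-\sigma(z_0,z)+O\big(\|v\|+\|z\|_1+h\|z\|_1^2\big).$$

The constant in the last term does not depend on $\sigma$. For the solutions given by (b), the pairs $(v_h,z_h)$ are bounded and $(d_\Phi,v_h)\ge0$. Hence the minimum of $j_h$ in problem $(\mathrm P_h^\rho)$ is at least $-c(\sigma)$ for all small $h$.

We now construct a better feasible pair. For $\tau\ge1$, choose $v^\tau\in C_\Phi\cap T^0$ with $\|v^\tau-\tau v_0\|+\|\mathcal C(v^\tau-\tau v_0)\|\le1$. Apply Lemma 4.2 with

$$v=v^\tau+v_1,\qquad z=\tau z_0,\qquad g=\mathcal C(\tau v_0-v^\tau-v_1).$$

For small $h$, this gives a feasible pair $(\bar u+h^2\hat v,\tilde y_h+h^2\hat z)$ of $(\mathrm P_h^\rho)$, with

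$$\hat v=v^\tau+\sum_i(C_1+t_i)w_i\in C_\Phi,\qquad\|\hat v-\tau v_0\|+\|\hat z-\tau z_0\|_1\le C.$$

Here $C$ is independent of $\tau$ and $\sigma$. Since $\mathcal H_\Phi(v_0,z_0)\le0$, we have $\mathcal H_\Phi(\hat v,\hat z)\le C\tau$. Taking also $h\le1/\tau$, we obtain

$$-c(\sigma)\le j_h(\hat v,\hat z)\le C_3(\tau+\sigma)-\sigma\tau\|z_0\|^2,$$

with $C_3$ independent of $\tau$ and $\sigma$. Fixing $\sigma>C_3/\|z_0\|^2$ and letting $\tau\to\infty$ gives a contradiction. ∎

## 5. Examples

In this section $\Omega$ is the unit disc, $(r,\theta)$ are polar coordinates, and $x^\perp=(-x_2,x_1)$. We first construct a singular flow that satisfies the no-slip condition. The construction starts from Rayleigh's classical instability of piecewise constant vorticity, and passes to positive viscosity by a resolvent argument of the kind used in [2].

We use the operator Rouché theorem of Gohberg and Sigal [14]. It concerns a holomorphic family of Fredholm operators that is invertible on a contour. The number of points of noninvertibility inside the contour, counted with multiplicity, is finite, and it is unchanged by holomorphic perturbations that are small enough on the contour.

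**Lemma 5.1.** *For every $\nu>0$ there is a real even polynomial $\bar W$, with $\bar W(1)=0$, such that $K\ne\{0\}$ for $\bar y=\bar W(r)x^\perp$.*

*Proof.* (i) Let $H$ be the closed subspace of complex $L^2$ formed by the fields $z=\nabla^\perp\psi$ with $\psi=\phi(r)e^{2i\theta}\in H_0^1$. Let $P$ be the orthogonal projection onto $H$, and let $Z=H\cap H_0^1$. For a real Lipschitz function $W(r)$, put $\mathcal B_Wz=PB'(Wx^\perp)z$. An integration by parts gives

$$\|\mathcal B_W\|_{\mathcal L(Z,Z')}\le C\|W\|_{L^4(\Omega)}.\tag{5.1}$$

We have $B'(Wx^\perp)z=2iWz-2W\nabla\psi-2iW'\psi e_\theta$. Since $P$ annihilates gradients,

$$\mathcal B_Wz=P\big[2iWz+2W'\psi(e_r-ie_\theta)\big].\tag{5.2}$$

Thus $\mathcal B_W=J+\mathcal K$ on $H$, where $J=2iPW$ is bounded and skew-adjoint and $\mathcal K$ is compact. Also $\mathcal B_1=2iI$.

(ii) Let $\zeta=2W+rW'$ and $c\in\mathbb C$. The curl of $2i(W-c)z+2W'\psi(e_r-ie_\theta)$ is $2i[(W-c)\Delta\psi-\zeta'\psi/r]$. If this distribution vanishes, then $\mathcal B_Wz=2icz$ by (5.2).

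Let $G(r,t)=\frac14(\min\{r/t,t/r\}^2-r^2t^2)$, so that $\Delta(G(r,t)e^{2i\theta})=-t^{-1}\delta(r-t)e^{2i\theta}$. Put

$$r_1=\tfrac14,\quad r_2=\tfrac12,\quad G_{jk}=G(r_j,r_k),\quad s_1=1,\quad s_2=\frac{G_{11}-3/8}{G_{22}}<0,$$

$$W=\frac12\sum_js_j\Big(1-\frac{r_j^2}{r^2}\Big)_+,\qquad\psi=\sum_js_j\xi_jG(r,r_j)e^{2i\theta}.$$

Then $\zeta'=\sum s_j\delta(r-r_j)$, $W(r_1)=0$, and $W(r_2)=3/8$. The equation $(W-c)\Delta\psi=\zeta'\psi/r$ reduces to

$$\begin{pmatrix}G_{11}&s_2G_{12}\\G_{12}&G_{11}\end{pmatrix}\xi=c\,\xi.$$

One eigenvalue is $c=G_{11}+iG_{12}\sqrt{-s_2}$. So $\mathcal B_W+\lambda_0$ is not injective for $\lambda_0=-2ic$, and $\operatorname{Re}\lambda_0>0$.

(iii) The form $a$ on $Z$ defines a positive self-adjoint operator $A$ in $H$. For $\epsilon\ge0$ and $\operatorname{Re}\lambda>0$, the operator $R_\epsilon(\lambda)=(\epsilon A+J+\lambda)^{-1}$ has norm at most $1/\operatorname{Re}\lambda$. For $z$ in the domain of $A$,

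$$R_\epsilon(\lambda)(J+\lambda)z-z=-\epsilon R_\epsilon(\lambda)Az\to0\quad\text{as }\epsilon\to0.$$

Hence $R_\epsilon(\lambda)\to R_0(\lambda)$ strongly. Since $\mathcal K$ is compact, $I+R_\epsilon(\lambda)\mathcal K\to I+R_0(\lambda)\mathcal K$ in norm, locally uniformly in $\lambda$.

The limit is invertible for large real $\lambda$, so $\lambda_0$ is an isolated point of noninvertibility. By Rouché's theorem, for some $\tau=1/\epsilon$ the operator $A+\tau\mathcal B_W+\lambda$ fails to be injective at some $\lambda$ with positive real part.

(iv) Let $\mathcal O=\{\operatorname{Re}\lambda>0,\ |\lambda|<R\}$, with $R>\tau\|\mathcal B_W\|_{\mathcal L(H)}$. Consider the Fredholm operators of index zero

$$A+t\mathcal B_W+\frac\lambda{2i}\mathcal B_1:Z\to Z',\qquad0\le t\le\tau,\quad\lambda\in\bar{\mathcal O}.$$

For $\operatorname{Re}\lambda\ge0$ we have $|\nu\|z\|_1^2+\lambda\|z\|^2|\ge|\lambda|\|z\|^2$. So these operators are invertible when $|\lambda|=R$, and the point found in (iii) lies in $\mathcal O$. They are also invertible when $t=0$.

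By (5.1) and Rouché's theorem, these three properties persist when $W$ and $1$ are replaced by real even polynomials $W_1$ and $W_2$ that vanish at $r=1$ and are close enough to them in $L^4$. The new family has no point of noninvertibility in $\mathcal O$ for $t=0$, and at least one for $t=\tau$. By Rouché's theorem again, it fails to be invertible for some $t$ and some $\lambda\in\partial\mathcal O$. Necessarily $\lambda=2is$ with $s$ real.

Set $\bar W=tW_1+sW_2$. Then $(A+\mathcal B_{\bar W})z=0$ in $Z'$ for some $z\ne0$. By rotation invariance, $Lz$ also annihilates the other angular modes of $V$. The real or the imaginary part of $z$ is a nonzero element of the kernel of $L$. Since $L$ has index zero, $K\ne\{0\}$. ∎

In the two examples, $\bar y$ is this flow, $M=I$, and $f=-\nu\Delta\bar y+B(\bar y)-\mathcal C\bar u$.

**Example 5.2** (order $h^2$ at a singular solution). Let $\Phi\ne0$ be smooth and divergence free, with compact support in $\omega$ and $\|\nabla\Phi\|_{L^\infty}<1/2$. Take $\beta_j=-\alpha_j=\gamma$, where $0<\gamma<N^{-1}\max_j\|\Phi_j\|_{L^\infty}$. Define $\bar u$ by (3.2), and set $y_d=\bar y+\nu\Delta\Phi-B'(\bar y)^*\Phi$.

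Then $\Phi\in\Lambda$, and $\mathcal H_\Phi(v,z)=\|z\|^2+2b(z,\Phi,z)+N\|v\|^2$ is positive definite on $L^2(\omega)\times V$. By (3.5), $(\bar u,\bar y)$ is the unique global solution of (P). It is singular, and the bounds are active on a set of positive measure. No bound is active outside the support of $\Phi$, so Corollary 4.7 applies.

**Example 5.3** (failure of the order $h^2$). Take $\omega=\Omega$, $\alpha_j=1$, $\beta_j=2$, $\bar u\equiv(1,1)$, and $y_d=\bar y$. Then $(\bar u,\bar y)$ is the unique global solution, $0\in\Lambda\subset K$, and $\mathcal H_0$ is positive definite. So the first and second order conditions of [6] hold.

The pair is normal. Indeed, a function $\Psi$ as in (3.4) has nonnegative components, while every element of $V$ has mean zero. Thus Theorem 4.4 gives the order $h$ for the variational discretization.

The stream function of any $\Phi\in K$ solves a fourth order elliptic equation with polynomial coefficients, so $\Phi$ is analytic in $\Omega$. Hence $d_{\Phi,j}=\Phi_j+N$, which equals $N$ on $\Gamma$, vanishes only on a null set. It follows that $C_\Phi=\{0\}$ for all $\Phi\in\Lambda$. Since $K\ne\{0\}$, condition (Q) fails, and so does statement (b) of Theorem 4.8.

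**Remark 5.4.** In Example 5.3, estimate (4.16) also fails with exact data, for suitable spaces satisfying (A2)–(A3). Indeed, suppose that it holds with $\delta_h=0$ for all small $h$. As in the proof of Theorem 4.8, every weak limit of $v_h$ lies in some $C_\Phi$ and is therefore zero. Then (4.18) gives

$$h^{-2}P_Kr_h\to0.\tag{5.3}$$

Given any family $(X_h,M_h)$ satisfying (A2)–(A3), we construct a second one such that (5.3) cannot hold for both. Fix $\Psi\in K\setminus\{0\}$ and $\phi\in L^2$ with $(\phi,\bar y)(\phi,\Psi)\ne0$. By the compactness of the embedding $V\subset L^2$, there is $\xi_h\in V$ that is $a$-orthogonal to $X_h$ and satisfies $a(\xi_h,\xi_h)=1$ and $\|\xi_h\|\le h^2$. Set

$$X_h'=\{w+h(\phi,w)\xi_h\mid w\in X_h\}.$$

The pair $(X_h',M_h)$ satisfies (A2). For a force $g\in L^2$, its discrete Stokes velocity is $z+h(\phi,z)\xi_h$ and its pressure is $S_h^p(g+\gamma\phi)$, where

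$$z=S_h(g+\gamma\phi),\qquad\gamma=h(g,\xi_h)-h^2(\phi,z)=O(h^2)\|g\|.$$

So (A3) holds as well, and $h^{-2}(\tilde y_h'-\tilde y_h)\to-(\phi,\bar y)S\phi$ in $L^2$. We have $r_h'-r_h=-\frac12B'(\tilde y_h'+\tilde y_h)(\tilde y_h'-\tilde y_h)$. By (2.1),

$$h^{-2}\langle r_h'-r_h,\Psi\rangle\to(\phi,\bar y)\langle B'(\bar y)S\phi,\Psi\rangle=-(\phi,\bar y)(\phi,\Psi)\ne0.$$

Hence (4.16) fails with exact data for at least one of the two families.
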